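# Too many cells: A sharp threshold for the collapse of ConvexML chronograms in exponentially growing clones

Claude

*Autonomous unpublished manuscript*

## Abstract

CRISPR/Cas9 lineage tracing records thousands of cells with a few dozen target sites. ConvexML dates the resulting trees by maximum likelihood, and without regularization it sets many branch lengths to zero. We ask whether this collapse stays local as the number of cells $n$ grows. We assume a known binary topology, complete data and no minimum branch length. Each of $k$ sites is cut by the end of the experiment with probability $p$. For exponentially growing clones, we prove a sharp threshold at $k=\log n/\log(1/p)$. If $k$ is a smaller constant multiple of $\log n$, typical divisions after an explicit time are dated to the end of the experiment, for every fixed pseudocount. Without pseudocounts, the earlier ones are dated to its start. Neither happens above the threshold. For fixed $k$ and no pseudocounts, we find the limit law of the estimated times, which is given by harmonic numbers. These failures occur even with the true ancestral states, although a simple average consistently dates typical divisions that retain an uncut site. We also give an error bound for ConvexML that holds on every binary chronogram.

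## 1 Introduction

A single-cell chronogram is a lineage tree whose branch lengths measure time. Several likelihood methods estimate chronograms from CRISPR/Cas9 data, including GAPML [2], LAML [3] and the ConvexML method of Prillo, Ravoor, Yosef and Song [1]. ConvexML reconstructs ancestral states by a conservative form of parsimony and then maximizes a concave log-likelihood over ultrametric branch lengths, in the tradition of Langley and Fitch [4].

Prillo et al. proved that a proper subtree with identical leaves can be shrunk to a point without lowering the likelihood. They also observed many other branches of estimated length zero, which they called *edge collapse*. They found little bias in simulations with 400 cells and about 100,000 sites. Experiments have the opposite proportions, and cells are much easier to add than sites. Does edge collapse merely blur the timing of nearby divisions, or can it distort the whole chronogram as the number of cells grows?

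Existing theory does not answer this question. Wang et al. [5] bound the number of sites needed to recover the topology. Clancy, Lyu and Roch [6] analyze maximum likelihood branch lengths in a two-state model, with polynomially many sites on balanced trees. Two negative results are closer to ours. Mossel, Roch and Steel [7] show that maximizing over ancestral sequences can shrink a fixed tree to a star as sites are added. Ho and Susko [8] show that, on a star with many leaves and unknown edge lengths, maximum likelihood can misidentify the root state where a simple estimator succeeds. They relate this to the Neyman–Scott problem [9]. Both results involve unknown ancestral states, whereas the collapse studied here persists when those states are given.

In this work, we determine when collapse becomes global in an exponentially growing clone, assuming a known topology, complete data and no minimum branch length. The threshold is the point at which cells with every site cut begin to appear. Our method is to read the optimality conditions as a mechanical equilibrium, in which divisions are weights and mutated edges hold them up. We show that exceptionally mutated lineages, rather than typical ones, then set the height of the tree.

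## 2 Methods

### 2.1 The Model and the Estimator

**Data generation:** The root $o$ lies at time 0 and has one child. The other internal nodes, called *divisions*, have two children. The $n$ leaves lie at time 1. Let $t_v$ be the time of node $v$, and $D$ the largest number of edges on a path from the root to a leaf.

As in [1], $k$ independent sites start uncut, are cut irreversibly at rate $c>0$, and then receive an indel drawn from a distribution $q$. Thus $p=1-e^{-c}$. Let $a_v$ be the number of uncut sites at $v$. Throughout, the topology is known and no data are missing.

**Ancestral states:** With complete data, conservative maximum parsimony gives a non-root node the indel $s$ if all leaves below it carry $s$. Otherwise it declares the site uncut [1, Appendix B]. Let $A_v$ be the number of sites declared uncut at $v$. A site declared uncut is truly uncut, and a site uncut in a leaf is declared uncut at all its ancestors. For an edge $e=(u,w)$, directed away from the root, put $m_e=A_u-A_w$.

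Our results hold for this reconstruction under any $q$. They also hold for the true states, that is, for $A_v=a_v$.

**The estimator:** Fix a pseudocount $\lambda\ge0$. Give the nodes heights $h_v$ that vanish at the leaves and satisfy $l_e=h_u-h_w\ge0$. ConvexML maximizes

$$\sum_{e=(u,w)}\Big[(m_e+\lambda)\log(1-e^{-l_e})-(A_w+\lambda)\,l_e\Big].\tag{1}$$

It estimates the cut rate by $\hat c=\hat h_o$ and the times by $\hat t_v=1-\hat h_v/\hat c$. This is Eq. (9) of [1] with minimum branch length $\epsilon=0$. (A fixed $\epsilon>0$ is infeasible once $D>1/\epsilon$.) If $\lambda=0$ and every cut creates a new indel, it is the exact maximum likelihood estimator.

If some leaf has an uncut site, then (1) is at most $-h_o$, so a maximizer exists. If some leaf has a cut site, then $\hat c>0$. When there are several maximizers, any one may be used.

### 2.2 Exponentially Growing Clones

A *growing clone* is a pure-birth tree whose division rate $\beta_b(t)$ satisfies, for a constant $K\ge1$,

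$$b/K\le\beta_b(t)\le Kb,\qquad \beta_b(t)/b\to1\ \text{ for each }t<1\text{ as }b\to\infty.$$

Then $\log n/b\to1$ in probability. The estimator exists with high probability (w.h.p.), meaning with probability tending to one.

The Yule process is an example. So is a birth–death process with rates $Bb$ and $(B-1)b$ in which each extant cell is sampled with fixed probability $\varphi$. Given a nonempty sample, its induced chronogram is a pure-birth tree [10] with

$$\beta_b(t)=\frac{b\,\varphi B}{\varphi B+(1-\varphi B)e^{-b(1-t)}}.$$

**Typical divisions:** Follow a lineage from the root, choosing daughters by independent fair coin flips. Let $v(t)$ be its first division after time $t$. Then $t_{v(t)}\to t$ in probability.

### 2.3 The Optimum as an Equilibrium

**Lemma 1** (Balance of Forces)**.** At a maximizer of (1) there are *forces* $F_e\ge0$ with

$$F_e(1-e^{-\hat l_e})=m_e+\lambda.\tag{2}$$

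The quantity $f_e=F_e-A_u-2\lambda$ vanishes on the root edge. If $e$ enters a division $w$ and $e',e''$ leave it, then $f_e=f_{e'}+f_{e''}$, or equivalently

$$F_{e'}+F_{e''}=F_e-m_e+A_w+2\lambda.\tag{3}$$

*Proof.* If $m_e+\lambda>0$, then $\hat l_e>0$ and (2) defines $F_e$. Otherwise let $F_e$ be the Lagrange multiplier of $l_e\ge0$, so that (2) is complementary slackness. In both cases $f_e$ is the derivative of the Lagrangian in $l_e$. Stationarity in $h_o$ and $h_w$ gives the remaining claims. □

Two consequences of (2) will be used repeatedly:

$$\hat l_e\ge\frac{m_e+\lambda}{F_e},\qquad \hat l_e\le\frac{m_e+\lambda}{F_e-m_e-\lambda}.\tag{4}$$

Each holds whenever its denominator is positive.

Without ultrametricity, the optimal lengths would be $\tilde l_e=\log\frac{A_u+2\lambda}{A_w+\lambda}$. Let $T_v$ be their sum from $o$ to $v$.

**Lemma 2** (Maximum Principle)**.** Suppose every leaf has at least $A_{\min}\ge1$ uncut sites. Then for every node $v$,

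$$\min_{x\text{ leaf}}T_x\le\hat h_v+T_v\le\max_{x\text{ leaf}}T_x,\qquad \Big|T_v-\log\frac{k}{A_v}\Big|\le\frac{\lambda D}{A_{\min}}.$$

*Proof.* By (2), $\hat l_e>\tilde l_e$ implies $f_e<0$, and $\hat l_e<\tilde l_e$ implies $f_e>0$. Take a connected component of the nodes maximizing $\hat h+T$, and suppose it contains no leaf. Every edge leaving it downward has $f<0$. Either it contains the root, where the flow is zero, or the edge entering it has $f>0$. Both cases contradict conservation of $f$. The minimum is treated symmetrically.

For the second bound, sum the identity $\tilde l_e=\log\frac{A_u+\lambda}{A_w+\lambda}+\log\big(1+\frac{\lambda}{A_u+\lambda}\big)$. The first terms total $\log(k/A_v)$ minus a number in $[0,\lambda/A_{\min}]$. The second terms total a number in $[0,\lambda D/A_{\min}]$. □

## 3 Results

In the limit theorems, $b\to\infty$ with $c$, $K$ and $\lambda$ fixed. Convergence is in probability unless stated otherwise.

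### 3.1 The Collapse Threshold

Put $J(\tau)=-\log(1-e^{-c\tau})$ and $\alpha^*=1/J(1)=1/\log(1/p)$.

**Theorem 1** (Chronogram Collapse)**.** Consider a growing clone with $k/b\to\alpha\in(0,\infty)$ and any $\lambda\ge0$. Fix $t\in(0,1)$ and let $v=v(t)$.

(a) If $\alpha>\alpha^*$, then $\hat c$, $1/\hat t_v$ and $1/(1-\hat t_v)$ are bounded in probability.

(b) If $\alpha<\alpha^*$, the equation

$$\alpha e^{-ct^*}J(1-t^*)=1-t^*$$

has a unique solution $t^*\in(0,1)$. We have $\hat c\to\infty$, and $\hat t_v\to1$ if $t>t^*$. Moreover:

- If $\lambda=0$, then $\hat t_v\to0$ for $t<t^*$, and $\hat c/\log\log b\to\log2$.
- If $\lambda>0$, then $\hat c\ge\kappa b$ w.h.p. for a constant $\kappa>0$.

*Proof.* See Appendix D. □

Below the threshold, the unregularized estimate of time thus becomes a step function of the true time. Pseudocounts leave the threshold unchanged and make $\hat c$ diverge faster.

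### 3.2 Few Sites

Let $H_j=\sum_{i=1}^j1/i$, with $H_0=0$.

**Theorem 2** (Harmonic Limit Law)**.** Consider a growing clone with $\lambda=0$. Fix $t\in(0,1)$ and let $v=v(t)$.

(a) If $k$ is fixed, then

$$\hat c\,\log_2b\to H_k,\qquad \hat t_v-\Big(1-\frac{H_{a_v}}{H_k}\Big)\to0,$$

and $a_v$ converges in distribution to $\mathrm{Binomial}(k,e^{-ct})$.

(b) If $k\to\infty$ and $k/b\to0$, then $\hat t_v\to0$.

*Proof.* See Appendix D. □

In (a), the limiting date depends only on the cuts made before the division. Its many descendants contribute nothing.

The harmonic numbers have a simple explanation. When $i$ sites remain uncut, an edge carries a cut with probability of order $i/b$. The nearest cut therefore lies about $\log_2(b/i)$ generations down. It must support that many divisions, each of weight $i$, so (4) gives it a length of about $1/(i\log_2(b/i))$. Some lineages repeat this until no site remains, and the lengths add up.

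### 3.3 Many Sites

Let $\rho=\sum_sq_s^2$ when parsimony is used, and $\rho=0$ when the true states are used.

**Theorem 3** (Uniform Accuracy)**.** There is a constant $C$, depending only on $c$, with the following property. Take any chronogram as in Section 2.1 with $n\ge2$, and put

$$\Delta=\sqrt{\frac{\log n}{k}}+\rho+\frac{\lambda D}{k}.$$

If $\Delta\le1/C$, then with probability at least $1-1/n$ the estimator exists and $|\hat c-c|+\max_v|\hat t_v-t_v|\le C\Delta$.

*Proof.* A site uncut at a division is declared cut only if two prescribed leaves, one below each daughter, independently receive the same indel. So $A_v$ is binomial with success probability in $[(1-\rho)e^{-ct_v},e^{-ct_v}]$.

Apply Hoeffding's inequality to the $2n$ nodes. Except with probability $4n^{-3}\le1/n$, every $A_v/k$ is within $\sqrt{2\log n/k}$ of its mean. For small $\Delta$, this gives $A_{\min}\ge ke^{-c}/2$. Lemma 2 then yields $T_v=ct_v+O(\Delta)$ and $\hat h_v=c(1-t_v)+O(\Delta)$ for all $v$. Dividing by $\hat c=\hat h_o$ completes the proof. □

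No lower bound on the true branch lengths is needed. With true states and $\lambda=0$, the condition $k/\log n\to\infty$ gives consistency on every sequence of chronograms. By Theorem 1, the order $\log n$ cannot be lowered, even for dating one typical division.

### 3.4 Averaging Does Not Collapse

The data do contain the information that ConvexML loses. To show this, we adapt mean path length dating [11], using flow weights as in [12]. Put $W_x=a_x$ at each leaf, and let $W_v$ be the average of $W$ over the children of $v$. Define

$$\bar h_v=\log(A_v/W_v),\qquad \bar t_v=1-\bar h_v/\bar h_o.$$

**Proposition 1.** In a growing clone with any $k=k(b)\ge1$, let $v=v(t)$ for a fixed $t\in(0,1)$. On the event $a_v\ge1$,

$$\bar t_v-t_v=O_p\big((kb)^{-1/2}+b^{-1}\big).$$

*Proof.* Condition on the tree and consider one site uncut at $v$. Let $U_x$ indicate that it is uncut at $x$, and put $Y_x=e^{-c(1-t_x)}U_x$. Let $\omega_e$ be the probability that a fair-coin lineage from $v$ uses $e$. The site contributes

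$$Y_v+\sum_{e=(u,w)\text{ below }v}\omega_e(Y_w-Y_u)$$

to $W_v$. The summands are centered and uncorrelated. Their total variance is at most $cR_v$, where $R_v=\sum_e\omega_e^2(t_w-t_u)$. Given $a_v$, it follows that $W_v/a_v$ has mean $e^{-c(1-t_v)}$ and variance at most $cR_v/a_v$.

A site wrongly declared cut at $v$ contributes zero. By Chebyshev's inequality, this has probability at most $ce^{2c}R_v$. Hence $A_v/a_v=1-O_p(R_v)$.

Each edge has mean duration at most $K/b$, and $\sum_e\omega_e^2\le2$. So $R_v=O_p(1/b)$. Also $k/a_v=O_p(1)$ on $\{a_v\ge1\}$. Therefore $\bar h_v$ estimates $c(1-t_v)$ at the stated rate, and the same argument applies at $o$. □

In the regime of Theorem 1(b), averaging thus has error $O_p(1/\log n)$.

## 4 Discussion

We have shown that edge collapse can spread to the whole chronogram of a growing clone. The threshold is where $np^k$, the expected number of fully cut cells, passes from vanishing to diverging. At $p=0.5$ it is $k=\log_2n$, well below the 39 sites of the default simulations in [1]. At $p=0.9$, also simulated there, the formula gives about 57 sites for 400 cells.

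These numbers only indicate scale. The theorems on collapse are asymptotic, and we have run no simulations. With $\lambda=0$, the divergence of $\hat c$ in Theorem 1 has order $\log\log\log n$, so the limiting step function should not be expected at current sample sizes. With pseudocounts, it has order at least $\log n$. Two checks apply at any size: Lemma 2 bounds $\hat c$ using the most heavily cut cell, and $\bar t_v$ can be compared with $\hat t_v$ in linear time.

We have not determined whether typical divisions are dated consistently for finite $\alpha>\alpha^*$, or how divisions before $t^*$ are dated when $\lambda>0$. Missing data, and minimum branch lengths that shrink with $n$, also remain to be studied.

## References

[1] S. Prillo, A. Ravoor, N. Yosef, and Y. S. Song. ConvexML: Scalable and accurate inference of single-cell chronograms from CRISPR/Cas9 lineage tracing data. *bioRxiv* 2023.12.03.569785, 2023.

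[2] J. Feng et al. Estimation of cell lineage trees by maximum-likelihood phylogenetics. *Annals of Applied Statistics*, 15:343–362, 2021.

[3] G. Chu, U. Mai, H. Schmidt, and B. J. Raphael. Maximum likelihood inference of time-scaled cell lineage trees with mixed-type missing data using LAML. *Genome Biology*, 26:189, 2025.

[4] C. H. Langley and W. M. Fitch. An examination of the constancy of the rate of molecular evolution. *Journal of Molecular Evolution*, 3:161–177, 1974.

[5] R. Wang, R. Zhang, A. Khodaverdian, and N. Yosef. Theoretical guarantees for phylogeny inference from single-cell lineage tracing. *bioRxiv* 2021.11.21.469464, 2021.

[6] D. Clancy Jr., H. Lyu, and S. Roch. Sample complexity of branch-length estimation by maximum likelihood. *ICML*, PMLR 267:11042–11063, 2025.

[7] E. Mossel, S. Roch, and M. Steel. Shrinkage effect in ancestral maximum likelihood. arXiv:0802.0914, 2008.

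[8] L. S. T. Ho and E. Susko. Ancestral state reconstruction with large numbers of sequences and edge-length estimation. arXiv:2104.00151, 2021.

[9] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

[10] S. Nee, R. M. May, and P. H. Harvey. The reconstructed evolutionary process. *Philosophical Transactions of the Royal Society B*, 344:305–311, 1994.

[11] T. Britton, B. Oxelman, A. Vinnersten, and K. Bremer. Phylogenetic dating with confidence intervals using mean path lengths. *Molecular Phylogenetics and Evolution*, 24:58–65, 2002.

[12] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10:410–433, 2000.

[13] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten. Greedy lattice animals I: Upper bounds. *Annals of Applied Probability*, 3:1151–1169, 1993.

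# Appendix

## A Basic Properties of Growing Clones

Throughout the appendix, $k=O(b)$. Continue the process after time 1 with division rate $b$, obtaining an infinite binary tree. The observed tree is its truncation at time 1. A division is *fresh* if it is chosen without looking at its descendants. For example, $v(t)$ is fresh.

A site *persists through* an edge if it stays uncut along some infinite lineage through that edge. If the edge starts before time 1, such a site is declared uncut at both ends of the corresponding observed edge. We use three facts.

**(G1)** Given everything outside $e=(u,w)$ and the subtree below it, a site uncut at $u$ fails to persist through $e$ with probability at most $Kc/b$.

Indeed, its uncut lineages contain a birth–death process with rates $b/K$ and $c$. It follows that for a fresh $v$ with $t_v$ bounded away from 1, we have $a_v-A_w=O_p(a_v/b)$ for all $w$ within a fixed number of generations below $v$, including $v$ itself.

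**(G2)** W.h.p., $D\le7Kb$ and every force is at most $b^3$.

The expected number of divisions of generation $g=\lceil6Kb\rceil$ before time 1 is at most $(2Kb)^g/g!\to0$. Lemma 1 gives $F_e\le(k+2\lambda)D$.

**(G3)** For fixed $\sigma>0$ and fresh $v$, w.h.p. all divisions within $g=\lfloor\sigma b/(4K)\rfloor$ generations below $v$ occur before $t_v+\sigma$.

A Chernoff bound on each of the $2^g$ lineages bounds the failure probability by $4^ge^{-\sigma b/(2K)}\to0$.

Finally, define

$$\Psi(a)=\sum_{1\le i\le a}\frac1{i\log_2(2+b/i)}.$$

Comparison with an integral gives $\Psi(yb)=(\log2)\log\log b+O(1)$ for fixed $y>0$.

## B The Estimated Height of a Division

### B.1 Upper Bound

The first step of the proof is a union bound of the kind used for greedy lattice animals [13].

**Lemma 3.** If $\lambda=0$ and $v$ is a fresh division before time 1, then $\hat h_v\le(1+o_p(1))\Psi(a_v)$.

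*Proof.* Fix $\eta\in(0,1/10)$, then take $\delta>0$ small and $b$ large. Put $\Lambda(i)=(1-5\eta)\log_2(b/i)$. For $1\le i\le\delta b$, we have $\Lambda(i)\ge2$, and $i(\Lambda(i)-1)$ is increasing.

Give each observed edge $e=(u,w)$ a threshold $\Lambda_e$. If $m_e=0$, put $\Lambda_e=0$. Otherwise there are three cases:

- If $A_u\le\delta b$, the edge is *late* and $\Lambda_e=\Lambda(A_u)$.
- If $A_u>\delta b$ and $m_e>\eta A_u/2$, it is a *jump* and $\Lambda_e=2$.
- In the remaining case, it is *ordinary* and $\Lambda_e=\eta$.

**Step 1: Late edges and jumps are sparse.** We claim that, with probability tending to one as $b\to\infty$ and then $\delta\to0$,

$$\sum_{e\in\partial S\text{ late or jump}}\Lambda_e\le(1-3\eta)|S|\tag{5}$$

for every connected set $S$ of observed divisions with top node $v$. Here $\partial S$ is the set of $|S|+1$ edges leaving $S$ downward.

For an edge $e=(u,w)$ of the infinite tree, let $a=a_u$, and let $a'$ count the sites persisting through $e$. Define

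$$X_e=\begin{cases}\Lambda(1)&\text{if }a'<(1-\eta/2)a,\\ \Lambda(a/2)&\text{if }(1-\eta/2)a\le a'<a\le2\delta b,\\0&\text{otherwise.}\end{cases}$$

An observed edge with $m_e\ge1$ has $a'\le A_w<A_u\le a$. A jump therefore falls in the first case. A late edge outside the first case has $a/2\le A_u\le\delta b$, so it falls in the second. Thus $X_e\ge\Lambda_e$ for both types.

Put $z=2^{1/(1-4\eta)}$ and $\theta=(1-5\eta)/(1-4\eta)<1$. By (G1) and Markov's inequality, the first two cases have conditional probabilities at most $2Kc/(\eta b)$ and $aKc/b$. Hence, conditionally on everything outside $e$ and its subtree,

$$\mathbb E[z^{X_e};\,X_e>0]\le\gamma:=2Kc\,(b^{\theta-1}/\eta+\delta^{1-\theta}).$$

Let $B$ be a finite nonempty set of edges below $v$, none lying below another. Let $N(B)$ count the nodes on the paths from $v$ to their upper ends. The subtrees of these edges are conditionally independent. So the probability that all $X_e$, $e\in B$, are positive with sum exceeding $(1-3\eta)N(B)$ is at most $\gamma^{|B|}\xi^{N(B)}$, where $\xi=z^{-(1-3\eta)}<1/2$.

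Splitting $B$ between the two daughters shows that the sum of these bounds is at most the limit of

$$Z_0=0,\qquad Z_{g+1}=\gamma+\xi(2Z_g+Z_g^2).$$

Once $2\gamma\le(1-2\xi)^2$, induction gives $Z_g\le2\gamma/(1-2\xi)$. This bound tends to zero with $\gamma$. Taking $B$ to be the late edges and jumps of $\partial S$ proves the claim.

**Step 2: Some path is heavily loaded.** Call a node *terminal* if it is a leaf or has $A=0$. Terminal nodes have height zero. Indeed, the first node with $A=0$ on a lineage is entered by an edge with $F_e>m_e$. By (3), a path of positive forces continues to a leaf, and by (2) its edges have length zero. We may therefore assume that $v$ is not terminal.

For $e=(u,w)$ with $A_u\ge1$, put $G_e=F_e/A_u$, and call $e$ *loaded* if $G_e>\Lambda_e$. We claim that (5) gives a loaded path from $v$ to a terminal node.

Suppose not, and let $S$ be the set of nodes reached from $v$ along loaded edges. By (3), each $w\in S$ satisfies

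$$G_{e'}+G_{e''}=1+\frac{F_e-m_e}{A_w}.$$

At $w=v$ the fraction is nonnegative. At any other node of $S$, the entering edge $e$ is loaded, and there are three cases:

- If $m_e=0$, the fraction equals $G_e$.
- If $e$ is late or a jump, the fraction is at least $G_e$, because $G_e\ge1$.
- If $e$ is ordinary, the fraction is at least $(F_e-m_e)/A_u\ge G_e-\eta/2$.

Summing over $S$ gives $\sum_{\partial S}G_e\ge(1-\eta/2)|S|$. However, no edge of $\partial S$ is loaded, so (5) gives

$$\sum_{\partial S}G_e\le\eta(|S|+1)+(1-3\eta)|S|\le(1-\eta)|S|,$$

a contradiction.

**Step 3: That path is short.** Apply (4) along the loaded path. Edges with $m_e=0$ have length zero. Late edges have length at most $m_e/[A_u(\Lambda(A_u)-1)]$. The others have length at most $2m_e/(\eta\delta b)$, and occur only if $a_v>\delta b$. The intervals $(A_w,A_u]$ along the path are disjoint, so

$$\hat h_v\le\sum_{1\le i\le\min(a_v,\delta b)}\frac1{i(\Lambda(i)-1)}+\frac{2k}{\eta\delta b}\mathbf 1\{a_v>\delta b\}.$$

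For small $\delta$, the sum is at most $(1+O(\eta))\Psi(a_v)$. The last term is $o(1)\Psi(a_v)$, because $\Psi(\delta b)\to\infty$. Let $b\to\infty$, then $\delta\to0$, then $\eta\to0$. □

### B.2 Lower Bound

**Lemma 4.** Fix $\eta,\zeta,\sigma\in(0,1/2)$. For all sufficiently small $\delta>0$ and then all large $b$, the following holds for any fresh division $v$. Outside an event of probability at most $\zeta$, the conditions $t_v\le1-\sigma$ and $a_v\le\delta b$ imply:

(i) Some division at or below $v$ has no uncut sites and is followed by $\lfloor\sigma b/(8K)\rfloor$ complete generations before time 1.

(ii) If $\lambda=0$, then $\hat h_v\ge(1-2\eta)\Psi(a_v)$.

*Proof.* For $1\le i\le\delta b$, put $s_i=\lceil(1+\eta)\log_2(b/i)\rceil$ and $M_i=2^{7s_i-1}$.

**Step 1: Good nodes.** Order the two daughters of each division independently of the process. We define *good* nodes of the infinite tree by induction on the number of uncut sites. A node with none is good. If $a_x=i\ge1$, call a node $u$ exactly $8s_i$ generations below $x$ *useful* when:

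- $a_u=i$;
- its first daughter edge carries exactly one cut and ends at a good node;
- the site cut on that edge persists through the second daughter edge.

Call $x$ good if at least $M_i$ of the $2M_i$ nodes $7s_i$ generations below it have a useful descendant.

We show by induction that a fresh node with $i\le\delta b$ uncut sites is good with probability at least $1-\zeta/2$, whatever its time. A prescribed $u$ has $a_u<i$ with probability at most $\pi_i=8s_iiKc/b$. For $ic\le b/K$, an edge starting with $i$ uncut sites carries exactly one cut with probability at least

$$\frac{ic}{ic+Kb}\cdot\frac{b/K}{ic+b/K}\ge\frac{ic}{4Kb}.$$

Condition on the first $8s_i$ generations. By induction and (G1), the nodes $u$ with $a_u=i$ are then independently useful, each with probability at least $ic/(16Kb)$.

A node of generation $7s_i$ has $2^{s_i}\ge\delta^{-\eta}b/i$ descendants in generation $8s_i$. By Markov's inequality, at least half of them retain $i$ uncut sites, except with probability $2\pi_i$. So it has no useful descendant with probability at most $2\pi_i+\exp(-c\delta^{-\eta}/(32K))$. A second use of Markov's inequality gives

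$$\mathbb P(x\text{ is not good})\le4\pi_i+2\exp\big(-c\delta^{-\eta}/(32K)\big).$$

For small $\delta$ this is at most $\zeta/2$, uniformly in $i\le\delta b$.

The successive stages span at most $\sum_{i\le\delta b}(8s_i+1)=O(b\delta\log(1/\delta))$ generations. For small $\delta$, this is at most $\sigma b/(8K)$. Assume from now on that $v$ is good and that (G2) and (G3) hold. Then (i) follows. Moreover, the first daughter edge of each useful node is observed and has $m_e\ge1$, since its cut site persists through the sister edge.

**Step 2: A lightly loaded path.** Let $\lambda=0$. Suppose a good node $x$ with $i\ge1$ uncut sites is entered by an edge of force $\Phi$. Choose $M_i$ useful nodes, and let $S$ be the union of the paths from $x$ to them. Then

$$|S|\le2M_i+M_i(s_i+1)=M_i(s_i+3).$$

Summing (3) gives $\sum_{\partial S}F_e\le\Phi+i|S|$. The $M_i$ first daughter edges lie in $\partial S$, so one of them has force at most $\Phi/M_i+i(s_i+3)$. It ends at a good node with $i-1$ uncut sites.

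Start at $v$, with $a=a_v\ge1$, and repeat. We obtain edges on a single path, each with $m_e\ge1$, with forces $\Phi_a,\dots,\Phi_1$. The force entering $v$ is at most $b^3$. Since $s_{i+1}\le s_i$ and $M_i\ge2(s_i+4)$, downward induction gives

$$\Phi_i\le i(s_i+4)+\frac{b^3}{M_iM_{i+1}\cdots M_a}.$$

The last term is at most 1 if $i\le\sqrt b$, because then $M_i\ge b^3$. It is also at most 1 if $i\le a-3\log_2b$. For all these indices, (4) gives a length of at least $1/(i(s_i+5))$.

The remaining indices contribute $O(b^{-1/2}\log b)=o(\Psi(1))$ to $\Psi(a)$. For small $\delta$, we have $s_i+5\le(1+3\eta/2)\log_2(2+b/i)$. Summing the lengths proves (ii). □

## C Lineages with Few Uncut Sites

The next lemma follows the standard moment method for branching random walks.

**Lemma 5.** Let $v$ be fresh, with $t_v\to t<1$ and $a_v/b\to y>0$. Put $\tau=1-t$.

(i) If $yJ(\tau)>\tau$, there is $\kappa>0$ such that w.h.p. every leaf below $v$ has at least $\kappa b$ uncut sites.

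(ii) If $yJ(\tau)<\tau$, there is $\sigma>0$ with the following property. For every small $\delta>0$, w.h.p. we can choose a fresh division $w$ below $v$ with $t_w\le1-\sigma$ and $\delta b/4\le a_w\le\delta b$.

*Proof.* (i) Given $t_v$ and $a_v$, the expected number of leaves with fewer than $\kappa b$ uncut sites is at most

$$e^{b\tau+o(b)}\sum_{j\le\kappa b}\binom{a_v}{j}e^{-(a_v-j)J(\tau)}.$$

Its exponential rate tends to $\tau-yJ(\tau)<0$ as $\kappa\to0$.

(ii) Choose $\sigma>0$ such that $\tau_1=\tau-3\sigma>0$ and $yJ(\tau_1)<\tau_1$. The number of descendants of a cell after a time $s$ is geometric with mean $e^{bs+o(b)}$. Together with binomial concentration and Markov's inequality, this shows that at time $t+\sigma$, w.h.p., at least $e^{b\sigma/2}$ descendants of $v$ have $y_0b+o(b)$ uncut sites, where $y_0=ye^{-c\sigma}$. Select these cells.

Measure time $s$ from $t+\sigma$, and put

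$$y(s)=y_0\frac{e^{-cs}-e^{-c\tau_1}}{1-e^{-c\tau_1}},\qquad I(s)=y_0J(\tau_1)-y(s)J(\tau_1-s).$$

With $z=e^{-c(\tau_1-s)}$, the product $y(s)J(\tau_1-s)$ is a positive constant times

$$-\frac{1-z}{z}\log(1-z)=1-\sum_{j\ge1}\frac{z^j}{j(j+1)}.$$

So $I$ extends to a continuous convex function on $[0,\tau_1]$. Since $I(0)=0$ and $I(\tau_1)=y_0J(\tau_1)<\tau_1$, we have $I(s)\le s$ throughout.

Fix $s<s'<\tau_1$, and consider a lineage with $j=by(s)+o(b)$ uncut sites at time $s$. Conditional on all of them being cut by $\tau_1$, its count at $s'$ is $\mathrm{Binomial}(j,y(s')/y(s))$. A mode $j'=by(s')+o(b)$ of this law has probability $Q\in[1/(j+1),1]$. By Bayes' rule, the unconditional probability of reaching the count $j'$ is

$$Q\,e^{-jJ(\tau_1-s)+j'J(\tau_1-s')}=e^{-b(I(s')-I(s))+o(b)}.$$

Define $s_1<\tau_1$ by $y(s_1)=\delta/2$. Partition $[0,s_1]$ into finitely many intervals, on each of which the increment $\Delta I$ is less than $\sigma/8$. At the end of each interval, select those descendants of each selected cell that attain its count $j'$.

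On an interval of length $\Delta s$, the selected cells contribute independently. Each contribution has mean $e^{b(\Delta s-\Delta I)+o(b)}$ and second moment at most $e^{2b\Delta s+o(b)}$. Starting from $N$ cells, Chebyshev's inequality shows that the total falls below half its mean with probability at most $e^{2b\Delta I+o(b)}/N$. By induction, w.h.p. the number selected at each partition point $s$ is at least

$$e^{b(\sigma/2+s-I(s))+o(b)}\ge e^{b\sigma/2+o(b)}.$$

Choose a selected cell at the last partition point, which precedes time $1-2\sigma$, and let $w$ be its next division. This takes time $O_p(1/b)$ and costs $O_p(1)$ further sites, so $w$ has the required properties. □

## D Proofs of the Collapse Theorems

If $\lambda=0$, the root edge has force $k$. By (2) and (G1),

$$\hat c=\hat h_{v(0)}+\log(k/A_{v(0)})=\hat h_{v(0)}+O_p(1/b).\tag{6}$$

Also, given the tree and the coin flips, $a_{v(t)}$ is $\mathrm{Binomial}(k,e^{-ct_{v(t)}})$.

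*Proof of Theorem 1(a).* Apply Lemma 5(i) at $v(0)$. W.h.p. every leaf has at least $\kappa b$ uncut sites, so Lemma 2 and (G2) bound $\hat c$ by a constant. It remains to bound $\hat c-\hat h_v$ and $\hat h_v$ from below.

Condition on the data and average over the coin flips. Let $\mu_j$ be the expected force on the $j$th edge of the coin lineage, counted as zero after the lineage ends. Lemma 1 gives $\mu_1=k+2\lambda$ and $\mu_{j+1}\le(\mu_j+k+2\lambda)/2$. Thus $\mu_j\le k+2\lambda$ for all $j$. By (G2), the forces along the lineage sum to $O_p(b^2)$.

Next, reveal the edges of the lineage in order, each together with its sister's subtree. While $\kappa b$ sites remain uncut, each edge below $v(0)$ has conditional probability at least $\frac12\kappa c/(\kappa c+K)$ of carrying a cut at a site that persists through its sister. If such an edge ends before time 1, it has $m_e\ge1$.

By (G3), w.h.p. the lineage has at least a constant times $b$ complete edges above $v$, and likewise below $v$. By the law of large numbers, each of these stretches contains $N\ge\kappa'b$ edges with $m_e\ge1$, for a constant $\kappa'>0$. By (4) and the Cauchy–Schwarz inequality, its estimated length is at least $N^2/\sum_eF_e$, with the sum taken along the lineage. This is bounded away from zero in probability. □

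*Proof of Theorem 1(b).* With $z=e^{-c(1-t)}$,

$$\frac{e^{-ct}J(1-t)}{1-t}=\frac{e^{-c}}{1-t}\cdot\frac{-\log(1-z)}{z}.$$

This increases strictly from $1/\alpha^*$ to infinity on $[0,1)$, so $t^*$ exists and is unique. Since $a_{v(t)}/b\to\alpha e^{-ct}$, Lemma 5(i) applies at $v(t)$ when $t>t^*$, and Lemma 5(ii) applies when $0\le t<t^*$.

**Divisions after $t^*$ have bounded height.** W.h.p. all nodes at or below $v$ have $A\ge\kappa b$. By (2), the edge entering $v$ has $f\ge-A_v-\lambda$. Descend from $v$, always taking the daughter edge with larger $f$. The $j$th edge $(u,w)$ has $f_e\ge-2^{-j}(A_v+\lambda)$, so

$$F_e-m_e-\lambda=A_w+\lambda+f_e\ge A_w-2^{-j}A_v.$$

Choose a constant $j_0$ with $2^{-j_0}k\le\kappa b/2$. For $j>j_0$, the right side is at least $\kappa b/2$. For $j\le j_0$, (G1) shows that it is at least $a_v/2-O_p(1)$, which exceeds $\kappa b/3$ w.h.p. By (4) and (G2), w.h.p.

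$$\hat h_v\le\frac{3(k+\lambda D)}{\kappa b}=O(1).$$

Hence $\hat t_v\to1$ for $t>t^*$, once we show that $\hat c\to\infty$.

**The case $\lambda=0$.** Let $0\le t<t^*$, and take $w$ from Lemma 5(ii). By Lemma 4(ii), with probability at least $1-\zeta-o(1)$,

$$\hat h_{v(t)}\ge\hat h_w\ge(1-2\eta)\Psi(\delta b/4).$$

Lemma 3 gives $\hat h_{v(t)}\le(1+o_p(1))\Psi(k)$. Both values of $\Psi$ equal $(\log2)\log\log b+O(1)$, and $\eta,\zeta$ are arbitrary. Therefore $\hat h_{v(t)}/\log\log b\to\log2$ for every such $t$. By (6), the same holds for $\hat c$, and so $\hat t_{v(t)}\to0$.

**The case $\lambda>0$.** Apply Lemma 5(ii) at $v(0)$, followed by Lemma 4(i). With probability at least $1-\zeta-o(1)$, some division with no uncut sites is followed by $g=\lfloor\sigma b/(8K)\rfloor$ complete generations. Here $\sigma$ does not depend on $\zeta$, so this event holds w.h.p.

Descend from that division, always taking the smaller force. By (3) and (G2), the $j$th force is at most $2^{-j}b^3+2\lambda$. After $O(\log b)$ steps it is at most $3\lambda$, and (4) gives each subsequent edge length at least $1/3$. Thus $\hat c\ge g/4$ w.h.p. □

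*Proof of Theorem 2.* In both parts, $k\le\delta b$ eventually for every $\delta>0$. Lemmas 3 and 4 give $\hat h_{v(t)}=(1+o_p(1))\Psi(a_{v(t)})$ for each $t\in[0,1)$.

For fixed $k$, we have $\Psi(a)=(1+o(1))H_a/\log_2b$ for all $a\le k$, and $a_{v(0)}=k$ w.h.p. Together with (6), this proves (a).

For (b), put $L=\log_2(2+b/k)$, which tends to infinity. For $1\le a\le k$ and any fixed $N>1$,

$$\Psi(k)-\Psi(a)\le\frac{\log(k/a)}{L},\qquad \Psi(k)\ge\frac{\log N+o(1)}{L+\log_2N}.$$

The second bound keeps only the terms with $i>k/N$, and it shows that $L\Psi(k)\to\infty$. Since $a_{v(t)}/k\to e^{-ct}$, we obtain $\Psi(a_{v(t)})/\Psi(k)\to1$ for every $t\in[0,1)$. By (6), $\hat h_{v(t)}/\hat c\to1$, which proves (b). □
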